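# OPTIMAL CONTROL AND FINITE-TIME STABILIZATION OF PARABOLIC EQUATIONS BY POINTWISE MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory term of the type studied by Casas and Yong is used as the controller of a parabolic equation with time-independent coefficients. Each point of the control region reacts only to its own past values, which are measured exactly. For a semilinear tracking problem with an entire, one-sided Lipschitz nonlinearity, such terms come arbitrarily close to the optimal cost, outside a set of initial states of arbitrarily small probability. For self-adjoint linear equations the kernel can be taken linear, scalar and independent of the equation. One kernel approximates the optimal regulator uniformly over all equations with a common bound, and another attains every decay rate below the best open-loop rate. A third kernel, depending only on $T$, brings the state to rest at time $T$ whenever the equation is null controllable in small time $\tau$ at cost $\exp(C\tau^{-m})$. It does the same for small solutions of analytic semilinear equations, including the Navier–Stokes system. In contrast, for the linear heat equation no pointwise convolution kernel improves on the decay rates given by proportional feedback.

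**Mathematics Subject Classification.** 49N35, 49J20, 35K58, 45K05, 93A14, 93D15.

**Keywords and phrases:** Parabolic equation with memory, optimal feedback, decentralized control, finite-time stabilization.

## 1. Introduction

This paper is concerned with feedback solutions of the optimal control problem

$$\text{(P)}\qquad \min_{u\in L^\infty(0,T;L^2(\omega))} J(u):=\frac12\int_Q (y_u-y_d)^2\,dx\,dt+\frac\kappa2\int_{Q_\omega}u^2\,dx\,dt$$

and of the related stabilization problems. Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with boundary $\Gamma$, the set $\omega\subset\Omega$ has positive measure, $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$, $\kappa>0$, and $y_u$ solves

$$\begin{cases}\partial_t y-\Delta y+f(x,y)=\chi_\omega u&\text{in }Q,\\ \partial_n y=0\ \text{ on }\Gamma\times(0,T),\quad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

Casas and Yong [6] analyzed (P) when the equation also contains the term

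$$K[y](x,t)=\int_{[0,t]}a(x,t,s,y(x,s))\,d\mu(s),\tag{1.2}$$

with a real Borel measure $\mu$. They interpret the atoms of $\mu$ as the moments at which a programmed machine intervenes. We ask what such a machine can achieve by itself. Thus the equation has no memory of its own, and the control must be of the form $\chi_\omega u=-K[y]$.

This looks like a severe restriction. An optimal feedback uses the whole function $y(\cdot,t)$, whereas (1.2) lets a point $x\in\omega$ see only its own history. Moreover, memory is usually an obstacle to bringing a solution to zero [11]. Nevertheless, we prove the following. In (ii)–(iv) the feedback has the simple form

$$u(x,t)=\sum_{t_i<t}a_i(t)\,y(x,t_i),\qquad x\in\omega,\tag{1.3}$$

with real functions $a_i$ that do not depend on $x$.

(i) Let $n\le3$, $\Gamma\in C^2$ and $\omega$ be open, and let $f$ be entire in $y$ with $\partial_yf$ bounded below. On a compact set of initial states, every continuous rule $y_0\mapsto u$ is a uniform limit of feedbacks (1.2). Hence, for any probability distribution of $y_0$, some memory term is $\varepsilon$-optimal for (P) with probability at least $1-\varepsilon$ (Theorem 3.3 and Corollary 3.4). No smallness of the data is needed.

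(ii) Let $f=c(x)y$ with $c$ bounded, and let $y_d=0$. One finite sum (1.3) reproduces the optimal control up to $\varepsilon\|y_0\|_{L^2(\Omega)}$, simultaneously for all $n$, $\Omega$, $\omega$ and all $c\ge-M$ (Theorem 3.1).

(iii) One law (1.3) on $[0,\infty)$ makes all these linear equations decay faster than any exponential, with no common bound on $c$ (Theorem 4.1).

(iv) One law (1.3), depending only on $T$, gives $y(T)=0$ with a bounded control for all these linear equations with $\Gamma\in C^2$ and all $y_0$. For $n\le 3$ and small $y_0$, the same law works for analytic $f$ with $f(x,0)=0$. It also works for small solutions of the Navier–Stokes system in smooth domains with $\omega$ open (Theorem 4.2 and Corollary 4.4). Its gains are unbounded as $t\to T$.

(v) Convolution kernels cannot do this, even if they depend on $x$ and contain delays. For $f=c(x)y$, the supremum of their decay rates is the first eigenvalue of $-\Delta+c$ among functions vanishing on $\omega$. This is the same as for proportional feedback (Theorem 5.1). So it is essential that $t$ and $s$ enter (1.2) separately.

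Parabolic equations have been stabilized in finite time by Coron and Nguyen [9] for $n=1$, and by Xiang for the heat equation [22] and the two-dimensional Navier–Stokes system [21]. See [19] for output feedback when $n=1$, and [23] for recent quantitative results. These feedbacks are designed from the equation, and those of [9, 21, 22] use the state in all of $\Omega$. Proportional feedback on $\omega$ is studied in [2], and the optimization of a delay measure in [5]. Unknown infinite-dimensional systems can be stabilized asymptotically by nonlinear, centralized adaptive schemes [13].

The closest precedents are finite-dimensional. The limits of time-invariant decentralized control were found in [20]. Signalling through the plant and time-varying gains were used to overcome them in [1, 12]. Nearly optimal linear periodic controllers, which first probe and then act, were constructed by D.E. Miller for compact sets of plants [14], and by Miller and Davison for finitely many control stations [15]. For finite-time output feedback see [8, 24]. To our knowledge, (i)–(v) are new. They involve a continuum of stations, and in (iii) and (iv) no bound on the plant is known to the controller.

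We take the idea of probing from [12, 14] and the concatenation of shrinking time intervals from [9]. The use of symmetry to run a least squares iteration on measured data comes from the time reversal methods for waves; see [3]. We combine these with an extrapolation formula valid for all bounded holomorphic functions of time. It separates the response to a weak pulse from the unknown free motion, and its large coefficients do not amplify the nonlinear terms.

Section 2 develops this tool. Optimal control is treated in Section 3, stabilization in Section 4, and convolution kernels in Section 5. Section 6 discusses the limits of the results.

## 2. Analysis of the equation with a memory law

Let $H$ and $U$ be real Hilbert spaces, with norms denoted by $\|\cdot\|$. We consider mild solutions of

$$y'+Ay+F(y)=Bu,\qquad y(0)=y_0,\tag{2.1}$$

under the following hypotheses.

**(A1)** There are $M\ge1$ and $\beta\in[0,\frac12)$ such that $A$ is self-adjoint in $H$, $A\ge-M$, and $\|B\|_{\mathcal L(U,H_{-\beta})}\le M$. Here $\hat A=A+M+1$, the space $H_s=D(\hat A^s)$ has the norm $\|\hat A^s\cdot\|$, and $H_{-s}$ is its dual.

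**(A2)** $Y=H_\alpha$ for some $\alpha\in[\beta,1-\beta)$. The map $F$ is real analytic from a neighborhood of $0$ in $Y$ into $H_{-\beta}$, with $F(0)=0$ and $F'(0)=0$.

By (A2) there is $\gamma\ge0$ such that $F$ is holomorphic on the complex ball $\gamma\|y\|_Y<1$ and satisfies $\|F'(y)\|\le\gamma\|y\|_Y$ there. For $F=0$ we take $\gamma=0$ and $\alpha=\beta$. The measured quantity is $B^*y$, where $B^*\in\mathcal L(H_\beta,U)$.

For (1.1) with $f=c(x)y$, take $H=L^2(\Omega)$, $U=L^2(\omega)$, $A=-\Delta+c$ and $Bu=\chi_\omega u$. Then $B^*y=y|_\omega$, and (A1) holds with $\beta=0$ for any $M\ge1$ such that $c\ge-M$.

Put $S(z)=e^{-zA}$ and $D_R=\{z:0<|z|<R,\ |\arg z|<\pi/4\}$. In this section, constants depend only on $M,R,\alpha,\beta$. The spectral theorem gives

$$\|\hat A^sS(z)\|\le C|z|^{-s}\qquad(z\in D_R,\ 0\le s\le2).\tag{2.2}$$

Hence, for $0<\sigma\le\sigma'<R$,

$$\|S(\sigma)\|_{\mathcal L(H_{-\beta},Y)}\le \frac C\sigma,\qquad \|S(\sigma')-S(\sigma)\|_{\mathcal L(H_{-\beta},Y)}\le C\,\frac{\sigma'-\sigma}{\sigma^{2}}.\tag{2.3}$$

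Let $F=0$ and $y_0\in H$. Since $2\beta<1$, we have

$$\|y(t)\|\le Ce^{Ct}\big(\|y_0\|+\|u\|_{L^2(0,t;U)}\big),\tag{2.4}$$

and $y(t)\in H_\beta$ for $t>0$ when $u$ is bounded.

**Definition 2.1.** A *scalar law* on $[0,T)$, $T\le\infty$, is a rule

$$u(t)=\sum_i a_i(t)B^*y(t_i),$$

where the times $0<t_1<t_2<\dots<T$ do not accumulate in $[0,T)$ and the $a_i\in C_c^\infty(t_i,T)$ are real functions. It is *finite* if there are finitely many $t_i$.

The closed-loop equation is solved successively on the intervals $[t_i,t_{i+1}]$, on each of which the control is already known. Its solution is therefore unique, and it is global if $F=0$.

**Remark 2.2.** For (1.1), a scalar law is a term (1.2). Take $\mu=\sum_i2^{-i}\delta_{t_i}$ and

$$a(x,t,s,y)=-\chi_\omega(x)\,y\sum_i2^ia_i(t)\zeta_i(s),$$

where the $\zeta_i$ are smooth, have disjoint supports, and satisfy $\zeta_i(t_i)=1$. The hypotheses of [6] on $a$ and $\mu$ hold on each $[0,T']$ with $T'<T$. For a finite law they hold on $[0,T]$.

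**Lemma 2.3.** *There is $C_0\ge1$ with the following property. Suppose that $\|\xi\|_Y\le r$, $\|u\|_{L^\infty(0,R;U)}\le r$ and $C_0\gamma r\le1$. Then the solution with $y(0)=\xi$ exists on $[0,R)$ and*

$$\|y(t)\|_Y\le C_0r,\qquad\Big\|y(t)-S(t)\xi-\int_0^tS(t-s)Bu(s)\,ds\Big\|_Y\le C_0\gamma r^2.\tag{2.5}$$

*For $u=0$ the solution, denoted by $\Phi(\cdot,\xi)$, extends holomorphically to $D_R$ with $\|\Phi(z,\xi)\|_Y\le C_0r$.*

*Proof.* By (2.2) and $\alpha+\beta<1$, there is $C_1\ge1$ such that the linear solution is bounded in $Y$ by $C_1r$, and the Duhamel operator has norm at most $C_1$ from bounded $H_{-\beta}$-valued functions to bounded $Y$-valued functions. Take $C_0=4C_1^3$. On the ball of radius $2C_1r$, the map $F$ has Lipschitz constant $2C_1\gamma r$. The Picard map is therefore a $\frac12$-contraction of this ball, and its nonlinear part is at most $4C_1^3\gamma r^2\le C_1r$. For the last assertion, apply the same argument to

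$$y\mapsto S(z)\xi-z\int_0^1S((1-s)z)F(y(sz))\,ds$$

in the space of bounded holomorphic functions on $D_R$. □

**Lemma 2.4.** *Let $\delta,\sigma\in(0,R)$ and $\eta>0$. There are finitely many $s_j\in(0,\delta)$ and $c_j\in\mathbb R$ such that*

$$\Big\|g(\sigma)-\sum_jc_jg(s_j)\Big\|\le\eta\sup_{D_R}\|g\|$$

*for every bounded holomorphic function $g$ on $D_R$ with values in any Banach space.*

*Proof.* By the Hahn–Banach theorem we may assume that $g$ is scalar. Let $\psi$ map $D_R$ conformally onto the unit disc, with $\psi(R/2)=0$ and $\psi'(R/2)>0$. By symmetry, $\psi$ is real on $(0,R)$. Take distinct points $s_1,\dots,s_q$ in $[\delta/3,\delta/2]\setminus\{\sigma\}$, and put

$$\zeta_j=\psi(s_j),\quad\zeta_*=\psi(\sigma),\quad \Pi(\zeta)=\prod_{j=1}^q\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\quad c_j=\frac{\Pi(\zeta_*)}{\Pi'(\zeta_j)(\zeta_*-\zeta_j)}.$$

Integrate $g(\psi^{-1}(\zeta))/[\Pi(\zeta)(\zeta-\zeta_*)]$ over circles whose radii tend to $1$. The residue theorem gives

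$$\Big|g(\sigma)-\sum_jc_jg(s_j)\Big|\le\frac{|\Pi(\zeta_*)|}{1-|\zeta_*|}\sup|g|.$$

The $\zeta_j$ lie in a fixed compact subset of the disc, so $\Pi(\zeta_*)\to0$ as $q\to\infty$. □

We say that an element of $U$ is *stored at time $t$* if it is a finite sum $\sum c_iB^*y(t_i)$ with $0<t_i\le t$, where the numbers $c_i,t_i$ are fixed in advance. Fix $\rho\in C_c^\infty(0,1)$ with $0\le\rho\le2$ and $\int\rho=1$. A *probe* with input $v$, stored at time $t_0$, is the control

$$u(t)=\rho\Big(\frac{t-t_0}\delta-1\Big)v,\qquad t_0\le t\le t_0+3\delta.$$

It vanishes on the first and last thirds of this interval.

**Lemma 2.5.** *Let $0<\delta\le1$ and $0<\sigma\le R-3$. At the end of a probe there are stored elements $p$ (the prediction) and $w$ (the response) such that*

$$\|p-B^*S(\sigma)y(t_0)\|+\|w-B^*S(\sigma)Bv\|\le C\Big(\frac\delta{\sigma^2}+\frac{\gamma r}\delta\Big)r\tag{2.6}$$

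*whenever $\|y(t_0)\|_Y\le r$, $2\|v\|\le r$ and $C_0^2\gamma r\le1$. Their sampling times and coefficients depend only on $t_0,\delta,\sigma,R$.*

*Proof.* Put $\xi=y(t_0)$ and $\xi_1=y(t_0+2\delta)$, so that $\|\xi_1\|_Y\le C_0r$. For $0\le s\le\delta$ we have $y(t_0+s)=\Phi(s,\xi)$ and $y(t_0+2\delta+s)=\Phi(s,\xi_1)$. Lemmas 2.3 and 2.4, with $\eta=\delta^2$, give stored elements $p,p_1$ such that

$$\|p-B^*\Phi(\sigma+2\delta,\xi)\|+\|p_1-B^*\Phi(\sigma,\xi_1)\|\le C\delta^2r.$$

By (2.5), the following identities hold up to errors of norm at most $C\gamma r^2$ in $Y$:

$$\Phi(\sigma+2\delta,\xi)=S(\sigma+2\delta)\xi,$$

$$\Phi(\sigma,\xi_1)=S(\sigma+2\delta)\xi+\delta\int_0^1\rho(s)S(\sigma+\delta-\delta s)Bv\,ds.$$

Set $w=(p_1-p)/\delta$ and use (2.3). □

## 3. Optimal control problem

We begin with $F=0$ and the cost

$$J(u)=\frac{q_1}2\int_0^T\|y\|^2dt+\frac{q_2}2\|y(T)\|^2+\frac\kappa2\int_0^T\|u\|^2dt,\qquad q_1,q_2\ge0,\ \kappa>0.$$

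Its minimizer in $L^2(0,T;U)$ is denoted by $\bar u$.

**Theorem 3.1.** *Given $T,q_1,q_2,\kappa,M,\beta$ and $\varepsilon>0$, there is a finite scalar law with the following property. For every linear system satisfying (A1) with these $M,\beta$, and every $y_0\in H$, the closed-loop control satisfies*

$$\|u-\bar u\|_{L^2(0,T;U)}\le\varepsilon\|y_0\|,\qquad J(u)\le J(\bar u)+\varepsilon\|y_0\|^2.$$

*Proof.* All constants and choices below are independent of $H,U,A,B$ and $y_0$.

*Step 1: approximation of $\bar u$.* Put $e_\sigma(\lambda)=e^{-\sigma\lambda}$. Let $E$ be the closed span of the $e_\sigma$, $\sigma>0$, for the norm

$$\|g\|_E=\sup_{\lambda\ge-M}(\lambda+M+1)^{2\beta}|g(\lambda)|.$$

For $g\in E$ we have $\|B^*g(A)B\|\le M^2\|g\|_E$ and $\|B^*g(A)\|\le M\|g\|_E$. The map $\sigma\mapsto e_\sigma$ is continuous into $E$, and $\|e_\sigma\|_E\le C\sigma^{-2\beta}$ for $\sigma\le2T$. Define

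$$g_{s,s'}=q_1\int_{\max(s,s')}^Te_{2t-s-s'}\,dt+q_2e_{2T-s-s'}.$$

Then $\|g_{s,s'}\|_E\le C(2T-s-s')^{-2\beta}$. Since $4\beta<2$, this gives $g\in L^2((0,T)^2;E)$ and $g_{\cdot,0}\in L^2(0,T;E)$. Because $S(t)$ is self-adjoint, Fubini's theorem yields

$$J(u)=J(0)+(Wy_0,u)+\tfrac12((\kappa+\Lambda)u,u),$$

where

$$(Wy_0)(s)=B^*g_{s,0}(A)y_0,\qquad(\Lambda u)(s)=\int_0^TB^*g_{s,s'}(A)Bu(s')\,ds'.$$

Here $0\le\Lambda\le C_2$ and $\|W\|\le C_2$ for some $C_2$, and $\bar u=-(\kappa+\Lambda)^{-1}Wy_0$.

First approximate $-(\kappa+\lambda)^{-1}$ uniformly on $[0,C_2]$ by a polynomial $P$. Next approximate $g$ and $g_{\cdot,0}$ in $L^2$ by finite sums of terms $\phi(s)\psi(s')e_\sigma$ and $\phi(s)e_\sigma$, with $\phi,\psi\in C_c^\infty(0,T)$. Let $\Lambda'$ and $W'$ be the resulting operators. For any $\varepsilon'>0$ we can achieve $\|\bar u-P(\Lambda')W'y_0\|_{L^2}\le\varepsilon'\|y_0\|$. On expanding, $P(\Lambda')W'y_0$ becomes a finite sum $\sum_j\phi_j(\cdot)v_j$. Here $\phi_j\in C_c^\infty(0,T)$, and each $v_j$ has the form

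$$[B^*S(\sigma_l)B]\cdots[B^*S(\sigma_1)B]\,B^*S(\sigma_0)y_0,\qquad l\ge0.\tag{3.1}$$

*Step 2: the law.* Choose $h\in(0,T/2)$ such that all $\phi_j$ vanish on $[0,2h]$ and all numbers $\sigma_i$ that occur are at least $4h$. Choose $R\ge3+\max\sigma_i$. Put $u=0$ on $[0,h]$, so that $\|y(h)\|_Y\le C\|y_0\|$.

From time $h$ on, perform one probe for each factor of each product (3.1). Their number does not depend on $\delta$, so they end before $2h$ when $\delta$ is small. Begin with the factors $B^*S(\sigma_0)y_0$. For these use the input $0$ and $\sigma=\sigma_0-t_0$, and keep the prediction; during these probes $y(t)=S(t)y_0$. Then apply the factors $B^*S(\sigma_i)B$ in turn, using the previous result as input and keeping the response.

By induction, Lemmas 2.3 and 2.5 show that the states and inputs are bounded by $C\|y_0\|$, with $C$ independent of $\delta$. They also show that we obtain stored elements $\tilde v_j$ with $\|\tilde v_j-v_j\|\le C\delta\|y_0\|$. After the last probe put $u=\sum_j\phi_j\tilde v_j$. The probes have $L^2$ norm at most $C\sqrt\delta\|y_0\|$. Hence

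$$\|u-\bar u\|_{L^2}\le(\varepsilon'+C\sqrt\delta)\|y_0\|,\qquad J(u)-J(\bar u)\le\tfrac12(\kappa+C_2)\|u-\bar u\|_{L^2}^2.$$

It remains to take $\varepsilon'$ small and then $\delta$ small. □

**Remark 3.2.** With a target $y_d$, the optimal control of a linear equation is affine in $y_0$, and its linear part is $\bar u$. Let $(u^0,y^0)$ be the optimal pair for one nominal initial state. Then $u=u^0+\sum_ia_iB^*(y-y^0)(t_i)$ is within $\varepsilon\|y_0-y^0(0)\|$ of the optimal control for every $y_0$.

We turn to the semilinear problem (P) with large data. The kernel may now depend on $x$ and on the equation.

**(A3)** $n\le3$, $\Gamma$ is of class $C^2$, $\omega$ is open and nonempty, and $y_d\in L^2(Q)$. Moreover, $f(x,y)=\sum_{j\ge0}f_j(x)y^j$, where $\sum_j\|f_j\|_{L^\infty}r^j<\infty$ for all $r>0$, and $\partial_yf$ is bounded below on $\Omega\times\mathbb R$.

For $y_0\in C(\bar\Omega)$ and $u\in L^\infty(0,T;L^2(\omega))$, equation (1.1) has a unique solution in $C(\bar Q)$ [6, Thm. 2.2 and Rem. 2.1]. A *quadratic law* is a finite sum

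$$u(x,t)=a_0(x,t)+\sum_{i\ge1}\big[a_i(x,t)y(x,t_i)+b_i(x,t)y(x,t_i)^2\big],\tag{3.2}$$

with coefficients in $L^\infty(Q_\omega)$ and $a_i=b_i=0$ for $t\le t_i$. It is a memory term (1.2) with finitely many atoms. For a bounded set of initial states, the squares may be truncated to meet the growth condition of [6].

**Theorem 3.3.** *Assume (A3). Let $\mathcal K\subset C(\bar\Omega)$ be compact, let $\mathcal U:\mathcal K\to L^2(Q_\omega)$ be continuous, and let $\varepsilon>0$. There is a quadratic law whose closed-loop control satisfies $\|u-\mathcal U(y_0)\|_{L^2(Q_\omega)}\le\varepsilon$ for all $y_0\in\mathcal K$.*

*Proof.* Using a partition of unity, we may assume that $\mathcal U(y_0)=\sum_jP_j(y_0)\phi_j$ is a finite sum with $P_j\in C(\mathcal K)$ and $\phi_j\in C_c^\infty(Q_\omega)$. Choose $h>0$ small enough that all $\phi_j$ vanish for $t\le2h$.

Let $y^0$ be the uncontrolled solution. By comparison, it depends continuously on $y_0$ in the uniform norm on bounded time intervals. Take $A=-\Delta$ and $Y=H_{7/8}\subset C(\bar\Omega)$. Duhamel's formula gives $r$ such that $\|y^0(t)\|_Y\le r$ for $t\in[h,2h]$ and $y_0\in\mathcal K$.

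The map $y\mapsto f(\cdot,y)$ is holomorphic from $Y$ to $H$ and Lipschitz on bounded sets. The Duhamel operator on $D_R$ has norm $O(R^{1/8})$. Hence the contraction argument of Lemma 2.3 gives $R\in(0,1)$ such that the uncontrolled solutions with $\|\xi\|_Y\le r+1$ are holomorphic on $D_R$ and uniformly bounded in $Y$.

Let $\mathcal B$ be the Banach space of bounded maps from $\mathcal K$ to $L^\infty(\omega)$. For $v\in\mathcal B$, let $z$ solve

$$\partial_tz-\Delta z+\partial_yf(x,y^0)z=0,\qquad\partial_nz=0,\qquad z(h)=\chi_\omega v(y_0).\tag{3.3}$$

For $0<\sigma<R/2$, define bounded operators on $\mathcal B$ by

$$G_\sigma v=z(h+\sigma)|_\omega,\qquad G_\sigma'v=y^0(h+\sigma)\,G_\sigma v.$$

Let $\mathcal V$ be the smallest subspace of $\mathcal B$ that contains $1$ and is invariant under these operators and under multiplication by elements of $L^\infty(\omega)$. Its closure $\overline{\mathcal V}$ has the same invariances. We regard $C(\mathcal K)$ as a set of maps that are constant in $x$.

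*Step 1: $C(\mathcal K)\subset\overline{\mathcal V}$.* The potential in (3.3) is bounded by some $L$ on $[h,h+1]$. Comparison gives the pointwise estimate

$$|z(h+\sigma)-e^{\sigma\Delta}z(h)|\le(e^{L\sigma}-1)\,e^{\sigma\Delta}|z(h)|.$$

The Neumann heat kernel $k_\sigma$ is positive and continuous on $\bar\Omega\times\bar\Omega$. Split $\omega$ into finitely many measurable sets $E_l\ni x_l$ such that $|k_\sigma(x,x')/k_\sigma(x,x_l)-1|\le\sigma$ for $x\in\bar\Omega$ and $x'\in E_l$. Then

$$\Big|\sum_l\frac{G_\sigma(\chi_{E_l}v)}{k_\sigma(\cdot,x_l)}-\int_\omega v\,dx\Big|\le C\sigma\int_\omega|v|\,dx,$$

with $C$ independent of $\sigma$ and $y_0$. Letting $\sigma\to0$, we see that $\overline{\mathcal V}$ is invariant under $v\mapsto\int_\omega v\,dx$.

For $P\in C(\mathcal K)$ we have $G_\sigma P=P\,G_\sigma1$ and $G'_\sigma P=P\,G'_\sigma1$. It follows that $\overline{\mathcal V}$ contains the unital algebra generated by the continuous functions

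$$y_0\mapsto\int_\omega\phi\,G_\sigma1\,dx,\qquad y_0\mapsto\int_\omega\phi\,G'_\sigma1\,dx\qquad(\phi\in L^\infty(\omega),\ 0<\sigma<R/2).$$

Suppose that all these functions agree at two initial states. Since $G_\sigma1>0$, the two uncontrolled solutions agree on $\omega\times(h,h+R/2)$. Their difference solves a heat equation with a bounded potential. Unique continuation [18] and backward uniqueness show that the initial states coincide. The Stone–Weierstrass theorem completes this step.

*Step 2: realization of $\mathcal V$.* We now allow stored elements of the form $c_0(x)+\sum_i[c_i(x)y(x,t_i)+c_i'(x)y(x,t_i)^2]$, with bounded coefficients. Any finite family in $\mathcal V$ is built with finitely many applications of $G_\sigma$ and $G'_\sigma$. Put $u=0$ on $[0,h]$, and then perform one probe for each application. We show by induction that each element of the family is stored with an error $o(1)$ in $\mathcal B$ as $\delta\to0$.

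Consider a probe that starts at $t_0$ with input $\tilde v$. By the induction hypothesis, all inputs used so far, including $\tilde v$, are bounded independently of $\delta$. Let $y^-$ and $y^+$ be the solutions continued without control after $t_0$ and after $t_0+2\delta$, respectively. Comparison gives $|y^\pm-y^0|\le C\delta$ on $\Omega\times[h,h+1]$. Duhamel's formula then gives $\|y-y^0\|_Y\le C\delta^{1/8}\le1$ while the probes last.

Thus $y^-(t_0+\cdot)$, $y^+(t_0+2\delta+\cdot)$ and their squares are bounded holomorphic functions on $D_R$ with values in $C(\bar\Omega)$. By Lemma 2.4, the restrictions to $\omega$ of $y^\pm(h+\sigma)$ and $y^\pm(h+\sigma)^2$ are stored up to $C\delta^2$ at the end of the probe.

The quotient $z_\delta=(y^+-y^-)/\delta$ vanishes at $t_0$ and solves

$$\partial_tz_\delta-\Delta z_\delta+V_\delta z_\delta=\frac1\delta\rho\Big(\frac{t-t_0}\delta-1\Big)\chi_\omega\tilde v,\qquad|V_\delta-\partial_yf(x,y^0)|\le C\delta.$$

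The evolution operator $\mathcal E$ of (3.3) satisfies

$$\mathcal E(t,s)=e^{(t-s)\Delta}-\int_s^t\mathcal E(t,\theta)\,\partial_yf(\cdot,y^0(\theta))\,e^{(\theta-s)\Delta}\,d\theta.$$

The heat semigroup is bounded on $L^\infty(\Omega)$ and norm continuous for positive times. Hence $\mathcal E(h+\sigma,s)\to\mathcal E(h+\sigma,h)$ in $\mathcal L(L^\infty(\Omega))$ as $s\downarrow h$, uniformly in $y_0$. At time $h+\sigma$ we therefore have, on $\omega$,

$$\frac{y^+-y^-}\delta=G_\sigma\tilde v+o(1),\qquad\frac{(y^+)^2-(y^-)^2}{2\delta}=G'_\sigma\tilde v+o(1).$$

This completes the induction.

By the two steps, before time $2h$ we can store elements $\tilde v_j$ arbitrarily close to $P_j$ in $\mathcal B$, using a control of $L^2$ norm $O(\sqrt\delta)$. Afterwards we put $u=\sum_j\phi_j\tilde v_j$. □

**Corollary 3.4.** *Assume (A3). Let $\mathbb P$ be a Borel probability measure on $C(\bar\Omega)$ and let $\varepsilon>0$. There are a quadratic law and a compact set $\mathcal K$ with $\mathbb P(\mathcal K)\ge1-\varepsilon$ such that*

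$$J(u)\le\inf\text{(P)}+\varepsilon\qquad\forall y_0\in\mathcal K.$$

*The same inequality can be achieved on any compact set on which optimal controls can be chosen continuously in $L^2(Q_\omega)$.*

*Proof.* Since $\partial_yf$ is bounded below, the energy estimate shows that $\sqrt J$ is Lipschitz in $(u,y_0)$ for the norm of $L^2(Q_\omega)\times L^2(\Omega)$. The last assertion now follows from Theorem 3.3.

The Lipschitz property also shows that every $y_0$ has a neighborhood on which one fixed control is $\varepsilon/2$-optimal. By separability and inner regularity, there are finitely many disjoint compact sets of total measure at least $1-\varepsilon$, each contained in such a neighborhood. Let $\mathcal K$ be their union. Apply Theorem 3.3 to the map that equals the corresponding control on each of them. □

## 4. Stabilization

We say that a family of controlled solutions, one for each $y_0\in H$, *decays at rate* $\nu\in\mathbb R$ if

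$$\int_0^\infty e^{2\nu t}\big(\|y(t)\|^2+\|u(t)\|^2\big)\,dt\le C\|y_0\|^2\qquad\forall y_0\in H.\tag{4.1}$$

For a linear system, let $\nu^*$ be the supremum of the rates that can be obtained with arbitrary open-loop controls.

For (1.1) with $f=c(x)y$ we have $\nu^*=\infty$. Indeed, $A$ has compact resolvent, and no eigenfunction vanishes on a set of positive measure [10]. By the Hautus test, any finite number of eigenvalues can be shifted at will.

**Theorem 4.1.** *There is a scalar law on $[0,\infty)$ such that, for every linear system satisfying (A1), the closed-loop solutions decay at every rate $\nu<\nu^*$.*

*Proof.* Put $T_k=k(k-1)/2$ for $k\ge1$, and take $\beta_k\uparrow\frac12$. On $I_k=[T_k,T_{k+1}]$ use the translate of the law of Theorem 3.1 with

$$T=M=k,\quad\beta=\beta_k,\quad q_1=0,\quad q_2=1,\quad\kappa=\varepsilon=\kappa_k:=e^{-k^{3/2}}.$$

Any given system satisfies (A1) with $M=k$ and $\beta=\beta_k$ when $k$ is large.

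Let $\nu<\nu'<\nu^*$. Each initial state $\xi$ has a control satisfying (4.1) at rate $\nu'$. For this control, $\|u\|_{L^2(0,k;U)}\le Ce^{|\nu'|k}\|\xi\|$. Applying (2.4) on $[s,k]$ and averaging over $s\in[k-1,k]$, we also get $\|y(k)\|\le Ce^{-\nu'k}\|\xi\|$. Hence the optimal cost on $I_k$ is at most $Ce^{-2\nu'k}\|\xi\|^2$.

For large $k$, the closed-loop solution therefore satisfies

$$\|y(T_{k+1})\|^2+\kappa_k\|u\|^2_{L^2(I_k;U)}\le Ce^{-2\nu'k}\|y(T_k)\|^2.$$

The finitely many earlier intervals contribute a constant factor, so $\|y(T_k)\|\le C^ke^{-\nu'T_k}\|y_0\|$. With (2.4) we obtain

$$\sup_{I_k}\|y\|+\|u\|_{L^2(I_k;U)}\le e^{Ck^{3/2}-\nu'T_k}\|y_0\|.$$

Since $k^{3/2}=o(T_k)$, summation over $k$ gives (4.1). □

For finite-time stabilization we need the dual form of null controllability at the usual cost.

**(A4)** There are $C_*,m>0$ such that, for all $\tau\in(0,1]$ and $\phi\in H$,

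$$\|S(\tau)\phi\|\le e^{C_*\tau^{-m}}\|B^*S(\cdot)\phi\|_{L^2(0,\tau;U)}.$$

**Theorem 4.2.** *For each $T>0$ there is a scalar law on $[0,T)$, depending only on $T$, with the following property. For every system satisfying (A1), (A2) and (A4), there is $r_0>0$ such that the closed-loop solution exists on $[0,T)$ whenever $\|y_0\|_Y\le r_0$, and for every $q>0$*

$$\|y(t)\|_Y+\|u(t)\|\le C_q\exp\big(-(T-t)^{-q}\big)\|y_0\|_Y.\tag{4.2}$$

*The constants $r_0$ and $C_q$ depend on the system. If $F=0$, then (4.2) holds for all $y_0\in H$, with the norm of $H$ in place of that of $Y$.*

Since all $a_i$ vanish for $t\ge T$, the solution stays at rest after time $T$.

We first construct the law. Fix $R=8$ and put

$$T_k=T\Big(1-\frac1k\Big),\qquad\tau_k=\frac{T_{k+1}-T_k}4,\qquad N_k=2^{\ell_k},\qquad\ell_k=2^{\lfloor\sqrt k\rfloor}.$$

Note that $\log N_k$ grows faster than every power of $1/\tau_k$. Choose $k_1\ge2$ such that $N_k^{-1}\le\tau_k\le1$ for all $k\ge k_1$, and put $u=0$ on $[0,T_{k_1}]$.

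For $k\ge k_1$, translate $[T_k,T_{k+1}]$ to $[0,4\tau]$, drop the index $k$, and set

$$\delta=N^{-12},\qquad\sigma_i=\tau(1+i/N)\quad(0\le i\le N).$$

The law on this interval has three parts.

1. Perform $N$ consecutive probes with input $0$. For the $i$-th one, starting at $t_0$, let $p^i$ be the prediction with $\sigma=3\tau+\sigma_i-t_0$.

2. Put $\tilde v_0=0\in U^N$. For $j=0,\dots,N^3-1$, perform $N^2$ probes indexed by $1\le i,l\le N$, with input $\tilde v_j^l$ and $\sigma=\sigma_i+\sigma_l$. Call the responses $w_j^{il}$, and set
$$\tilde v^i_{j+1}=\tilde v^i_j-N^{-2}\sum_lw_j^{il}-N^{-1}p^i.\tag{4.3}$$

3. After the last probe, put
$$u(t)=\frac1{N\delta}\sum_{i=1}^N\rho\Big(\frac{t-3\tau+\sigma_i}\delta\Big)\tilde v^i_{N^3}.$$

The probes take the time $3\delta(N+N^5)\le N^{-1}\le\tau$, and all values of $\sigma$ lie in $[\tau,5\tau]$. The pulses of part 3 have disjoint supports in $(\tau,2\tau)$. We have thus defined a scalar law that depends only on $T$.

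**Lemma 4.3.** *Under (A1), (A2) and (A4) there is $k_0\ge k_1$ with the following property. If $k\ge k_0$ and $d=\|y(T_k)\|_Y$ satisfies $\gamma d\le N_k^{-31}$, then the solution exists on $[T_k,T_{k+1}]$, and*

$$\|y(T_{k+1})\|_Y\le N_k^{-1/2}d,\qquad\sup_{[T_k,T_{k+1}]}\big(\|y\|_Y+\|u\|\big)\le N_k^{16}d.$$

*Proof.* Constants depend on the system but not on $k$, and $k$ is taken large. Let $\xi$ be the state at the beginning of the interval.

*Step 1: the exact iteration.* Give $U^N$ the product Hilbert norm, and define $\Theta:H\to U^N$ by

$$\Theta\phi=N^{-1}\big(B^*S(\sigma_i)\phi\big)_{i=1}^N,\qquad\text{so that}\qquad\Theta^*v=N^{-1}\sum_iS(\sigma_i)Bv^i.$$

By (2.3), $\|\Theta\|\le CN^{-1/2}\tau^{-1}\le1$. Consider the Landweber iteration

$$v_0=0,\qquad v_{j+1}=(I-\Theta\Theta^*)v_j-\Theta S(3\tau)\xi.\tag{4.4}$$

The entries of $\Theta\Theta^*$ are $N^{-2}B^*S(\sigma_i+\sigma_l)B$, so (4.3) is an approximation of (4.4). We have $\|v_j\|\le Cjd$, and

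$$z:=S(3\tau)\xi+\Theta^*v_{N^3}=(I-\Theta^*\Theta)^{N^3}S(3\tau)\xi.$$

Apply (A4) to $S(\tau)\phi$. On $[\sigma_{i-1},\sigma_i]$, replace $B^*S(t)\phi$ by $B^*S(\sigma_i)\phi$; by (2.3) the error is at most $C(N\tau)^{-1}\|\phi\|$. This gives

$$\|S(3\tau)\phi\|\le Ce^{C_*\tau^{-m}}\big(N^{1/2}\|\Theta\phi\|+(N\tau)^{-1}\|\phi\|\big).$$

Moreover, $\|\Theta(I-\Theta^*\Theta)^j\|\le\max_{0\le s\le1}\sqrt s\,(1-s)^j\le j^{-1/2}$. Hence

$$\|S(3\tau)(I-\Theta^*\Theta)^{N^3}\|\le Ce^{C_*\tau^{-m}}(N\tau)^{-1}.$$

The adjoint operator has the same norm. By (2.3) and the growth of $N_k$,

$$\|S(\tau)z\|_Y\le Ce^{C_*\tau^{-m}}\tau^{-2}N^{-1}d\le\tfrac12N^{-1/2}d.\tag{4.5}$$

*Step 2: the computed iteration.* We show by induction that $\|\tilde v_j\|\le N^4d$ for $j\le N^3$. Assume this up to some $j<N^3$. Until $\tilde v_{j+1}$ is formed, the control is bounded by $2N^4d$, and Lemma 2.3 bounds the state by $r:=N^5d$. The right-hand side of (2.6) is then at most

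$$C(N^{-10}+N^{-14})N^5d\le CN^{-5}d.$$

During part 1, $y(t_0)$ differs from $S(t_0)\xi$ by at most $C\gamma d^2$ in $Y$. Hence $p^i-B^*S(3\tau+\sigma_i)\xi$ obeys the same bound.

Subtracting (4.4) from (4.3), we get for every $j'\le j$

$$\tilde v_{j'+1}-v_{j'+1}=(I-\Theta\Theta^*)(\tilde v_{j'}-v_{j'})+e_{j'},\qquad\|e_{j'}\|\le CN^{-5}d.$$

Since $I-\Theta\Theta^*$ is a contraction,

$$\|\tilde v_{j+1}-v_{j+1}\|\le CN^{-2}d.\tag{4.6}$$

Thus $\|\tilde v_{j+1}\|\le CN^3d\le N^4d$, which closes the induction.

*Step 3: the final state.* On the whole interval $\|u\|\le2N^{15}d$. Lemma 2.3 gives existence and the second estimate of the lemma. It also shows that $y(4\tau)$ is within $C\gamma N^{30}d^2\le CN^{-1}d$, in $Y$, of

$$S(4\tau)\xi+\int_0^{4\tau}S(4\tau-t)Bu(t)\,dt.$$

By (2.3), the probes contribute at most $C\tau^{-1}\cdot N^5\delta\cdot N^4d\le CN^{-2}d$ to this integral. Part 3 contributes

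$$N^{-1}\sum_i\int_0^1\rho(s)S(\tau+\sigma_i-\delta s)B\tilde v^i_{N^3}\,ds.$$

By (2.3) and (4.6), this differs from $S(\tau)\Theta^*v_{N^3}$ by at most

$$C\delta\tau^{-2}N^4d+C\tau^{-1}N^{-2}d\le CN^{-1}d.$$

Hence $\|y(4\tau)-S(\tau)z\|_Y\le CN^{-1}d$, and (4.5) finishes the proof. □

*Proof of Theorem 4.2.* The law is finite on $[0,T_{k_0}]$. If $\gamma\|y_0\|_Y$ is small, finitely many applications of Lemma 2.3 give $\|y\|_Y+\|u\|\le C\|y_0\|_Y$ there.

Put $\pi_k=\prod_{k_0\le j<k}N_j^{-1/2}$. With $s=\lfloor\sqrt k\rfloor$, the $2s-1$ indices $(s-1)^2\le j<s^2$ satisfy $\ell_j=\ell_k/2$. Thus $\pi_k\le N_k^{-(2s-1)/4}$ for large $k$, and so

$$\sup_kN_k^{31}\pi_k<\infty.$$

If $\gamma\|y_0\|_Y$ is small enough, induction now shows that Lemma 4.3 applies for every $k\ge k_0$ and that $\|y(T_k)\|_Y\le C\pi_k\|y_0\|_Y$. For $t\in[T_k,T_{k+1}]$ it follows that

$$\|y(t)\|_Y+\|u(t)\|\le CN_k^{-15}\|y_0\|_Y.$$

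Since $T-t\ge T/(k+1)$ and $\log N_k$ grows faster than every power of $k$, this proves (4.2).

The law does nothing on $[0,T/2]$, so the argument only needs $\gamma\|y(T/2)\|_Y$ to be small. If $F=0$, then $\gamma=0$ and $\|y(T/2)\|_Y\le C\|y_0\|$. This gives the last assertion. □

**Corollary 4.4.** *Let $\Gamma$ be of class $C^2$. In each of the following cases, the law of Theorem 4.2 gives $y(T)=0$, with a control that is bounded in time with values in $L^2$.*

*(a) Equation (1.1) with $n\ge1$, $|\omega|>0$, $f=c(x)y$, $c\in L^\infty(\Omega)$, and any $y_0\in L^2(\Omega)$.*

*(b) Equation (1.1) with $n\le3$, $|\omega|>0$, $f=\sum_{j\ge1}f_j(x)y^j$, $\|f_j\|_{L^\infty}\le C^j$, and $\|y_0\|_{L^\infty}$ small.*

*(c) The linear equation of (a), controlled instead through $\partial_ny=\chi_{\Gamma_0}u$, where $\Gamma_0\subset\Gamma$ is nonempty and relatively open, and (1.3) is imposed for $x\in\Gamma_0$.*

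*(d) The incompressible Navier–Stokes system with any positive viscosity, the no-slip condition and the force $\chi_\omega u$, where $n\in\{2,3\}$, $\Gamma$ is smooth and $\omega$ is open and nonempty. Here $y_0$ is small in $D(A^{7/8})$, with $A$ the Stokes operator.*

*Proof.* (a) The first eigenfunction $e_1$ of $A$, with eigenvalue $\lambda_1$, is positive and of class $C^1$ on $\bar\Omega$. Conjugation by $e_1$ turns $A-\lambda_1$ into the Neumann operator $-e_1^{-2}\operatorname{div}(e_1^2\nabla\,\cdot\,)$, whose density is positive and Lipschitz. For such operators, [4, Thm. 1] states that sums $\phi$ of eigenfunctions with eigenvalues at most $\lambda$ satisfy

$$\|\phi\|_{L^2(\Omega)}\le Ce^{C\sqrt\lambda}\|\phi\|_{L^1(\omega)}.$$

The same inequality follows for $A$ and $\lambda\ge1$. By the Lebeau–Robbiano method [16], it implies (A4) with $m=1$.

(b) Take $c=f_1$ and $Y=H_{7/8}\subset C(\bar\Omega)$. Then $F(y)=\sum_{j\ge2}f_jy^j$ satisfies (A2) with $\beta=0$. For small data, comparison and Duhamel's formula give $\|y(T/2)\|_Y\le C\|y_0\|_{L^\infty}$, which suffices.

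(c) Here $B^*$ is the trace on $\Gamma_0$, and (A1) holds with $\beta=3/8$. To check (A4), let the state evolve freely for a time $\tau/2$. Extend it in $H^1$ to a $C^2$ domain obtained by enlarging $\Omega$ through $\Gamma_0$, and extend $c$ by zero. By (A4) in case (a), the extended state can be steered to zero in time $\tau/2$ from a ball outside $\bar\Omega$, at cost $e^{C/\tau}$. The solution lies in $L^2(H^2)$, so its normal derivative on $\Gamma_0$ is an $L^2$ null control of cost $e^{C/\tau}$. Duality gives (A4).

(d) Let $P_L$ be the Leray projector, and take $Bu=P_L(\chi_\omega u)$, so that $B^*y=y|_\omega$. The map $F(y)=P_L[(y\cdot\nabla)y]$ is a bounded quadratic map from $H_{7/8}\subset L^\infty\cap H^1$ into $H$. The observability inequality (A4) for the Stokes system, with $m=1$, is proved in [7]. □

## 5. Convolution kernels

Consider (1.1) on $(0,\infty)$ with $f=c(x)y$ and $c\in L^\infty(\Omega)$. A *convolution law* is

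$$u(x,t)=-\int_{[0,t]}b(x,s)\,y(x,t-s)\,d\vartheta(s).\tag{5.1}$$

Here $b$ is a bounded real Borel function vanishing for $x\notin\omega$, and $\vartheta$ is a positive measure on $[0,\infty)$ with $\int e^{-ps}d\vartheta(s)<\infty$ for some $p$. A contraction argument in an exponentially weighted norm gives a unique closed-loop solution, of at most exponential growth. Put

$$\lambda_\omega=\inf\Big\{\int_\Omega(|\nabla\psi|^2+c\psi^2)\,dx:\ \psi\in H^1(\Omega),\ \psi=0\text{ a.e. in }\omega,\ \|\psi\|=1\Big\}.$$

This number is finite if $\Omega\setminus\omega$ contains a ball.

**Theorem 5.1.** *If the solutions under a convolution law decay at rate $\nu$ in the sense of (4.1), then $\nu\le\lambda_\omega$. Every rate $\nu<\lambda_\omega$ is obtained with $u=-jy$ for a large constant $j$.*

*Proof.* By the compactness of $H^1(\Omega)\subset L^2(\Omega)$, the first eigenvalue of $A+j\chi_\omega$ increases to $\lambda_\omega$. This gives the second assertion.

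For the first, we work in the complexified spaces. Let $\mathcal R(p)y_0$ and $\mathcal W(p)y_0$ be the Laplace transforms of $y$ and $\chi_\omega u$. By (4.1), $\mathcal R$ and $\mathcal W$ are holomorphic for $\operatorname{Re}p>-\nu$, with values in $\mathcal L(H)$. The equation gives $(A+p)\mathcal R(p)=I+\mathcal W(p)$, that is,

$$\hat A\mathcal R(p)=I+\mathcal C(p),\qquad\mathcal C(p)=\mathcal W(p)+(M+1-p)\mathcal R(p).$$

In particular, $\mathcal R(p)$ is compact. For large $\operatorname{Re}p$, the functions $b_p=\int e^{-ps}b(\cdot,s)\,d\vartheta(s)$ are uniformly bounded, and

$$\mathcal W(p)=-b_p\mathcal R(p),\qquad\mathcal R(p)=(A+p+b_p)^{-1}.$$

Thus $\mathcal C(p)$ is compact for large $\operatorname{Re}p$, and by the identity theorem for all $\operatorname{Re}p>-\nu$. By the analytic Fredholm theorem [17, Thm. XIII.13], $(I+\mathcal C(p))^{-1}$ is meromorphic there, and the coefficients of its principal parts have finite rank.

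*Step 1: there are no poles.* Put

$$Z(p)=(I+\mathcal C(p))^{-1}\hat A-A-p\in\mathcal L(D(A),H).$$

Let $\mathcal M\subset\mathcal L(D(A),H)$ consist of the operators of multiplication by measurable functions vanishing outside $\omega$. This subspace is closed. Indeed, $1\in D(A)$, so convergence of the operators implies convergence of the multipliers in $L^2$, and almost everywhere along a subsequence. Moreover, the only element of $\mathcal M$ of finite rank is $0$, because Lebesgue measure has no atoms.

For large $\operatorname{Re}p$ we have $Z(p)=b_p\in\mathcal M$. By the identity theorem, all values and all Laurent coefficients of $Z$ lie in $\mathcal M$. The principal parts therefore vanish. We keep the notation $b_p$ for the multiplier of $Z(p)$. Then

$$L(p):=A+p+b_p=\mathcal R(p)^{-1}$$

is an isomorphism from $D(A)$ onto $H$, holomorphic in $p$ for $\operatorname{Re}p>-\nu$.

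*Step 2: $L(p)\ge0$ for real $p>-\nu$.* For large real $p$, the operator $\mathcal R(p)$ is self-adjoint and positive. By analyticity it is self-adjoint for all real $p>-\nu$, and so is $L(p)$. The set of those $p$ for which $\mathcal R(p)\ge0$ is closed in $(-\nu,\infty)$.

This set is also open. If $L(p_0)\ge0$, then for $p$ near $p_0$ and all $s\ge0$,

$$\|(L(p)-L(p_0))(L(p_0)+s)^{-1}\|\le\|(L(p)-L(p_0))\mathcal R(p_0)\|<1.$$

Hence $L(p)+s$ is invertible for all $s\ge0$, and $L(p)\ge0$. The claim follows by connectedness.

*Step 3: conclusion.* For real $p>-\nu$ we have shown that

$$\int_\Omega\big(|\nabla\psi|^2+(c+p+b_p)|\psi|^2\big)\,dx\ge0\qquad\forall\psi\in D(A).\tag{5.2}$$

From $\|b_p\psi\|\le C\|\hat A\psi\|$, the Heinz inequality gives $\||b_p|^{1/2}\psi\|\le C^{1/2}\|\hat A^{1/2}\psi\|$. So (5.2) extends by density to $H^1(\Omega)$. If $\psi$ vanishes on $\omega$, the term with $b_p$ disappears. Thus $\lambda_\omega+p\ge0$, and we let $p\downarrow-\nu$. □

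## 6. Concluding remarks

Under the hypotheses above, a term that is local in space and has memory in time can replace a centralized controller, because the equation itself carries information between the points of $\omega$. We close with the limits of this conclusion.

– The gains in Theorem 4.2 must be unbounded. Suppose that $\sum_i|a_i(t)|\le L$ on $[0,T)$, and take $\omega=\Omega$, $c=-L-1$ and $y_0=1$. The solution is constant in $x$, and it satisfies $y'\ge y$ as long as it has been nondecreasing. Hence it never reaches zero.

– The coefficients in Lemma 2.4 are very large, and the samples are assumed to be exact. The laws of Section 4 tolerate arbitrary changes of the equation within the stated classes, but we claim no robustness to measurement noise. The smallest gains needed for a given accuracy are not known to us.

– Analyticity in time is used to separate a probe from the free motion. For this reason we do not cover the time-dependent $C^2$ nonlinearities of [6], or equations that already contain a general memory term. Self-adjointness is used in Theorems 3.1, 4.1 and 4.2 to express the Gramian through forward experiments. Whether one pointwise law can serve all equations with a general drift remains open.
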